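# Parabolic Directional Differentiability of Metric Projections On and Off a Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask what parabolic differentiability of the metric projection at a point $x$ of a closed convex set in $\mathbb R^n$ implies at the points that project onto $x$. Second-order differentiability at $x$ in the Hadamard sense, which is known for circular cones, is shown to imply parabolic regularity at $x$ and directional differentiability at all those points. Differentiability of order $k\ge3$ at $x$ forces a gap: along each ray from such a point, the first-order remainder is either $O(t^2)$ or at least a positive multiple of $t^{1+1/(k-2)}$. This exponent is best possible, and remainders of every order obey a similar sharp law. Differentiability of all orders at $x$ passes to those points if the set is semialgebraic, but in general it does not even yield order two there. In addition, second-order differentiability at $x$ implies second-order regularity at $x$ in dimension at most three. In dimension four, differentiability of all orders at all points does not.

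**Keywords** Parabolic second-order derivative · Metric projection · Second-order tangent set · Second-order regularity · Circular cone

**Mathematics Subject Classification** 90C31 · 49J52 · 52A20

## 1 Introduction

Derivatives along parabolas go back to Ben-Tal and Zowe [1] and are now a standard tool for second-order optimality conditions; see [2,3]. They have been computed for symmetric matrix-valued functions in [4], and for solutions of certain parametric programs in [5]. Zhou, Tang and Chen [6] proved that the projection onto a circular cone is parabolically second-order directionally differentiable in the Hadamard sense. From this derivative, taken at points of the cone, they recovered the second-order tangent sets. A related approach to the second-order cone complementarity set appears in [7]. In this paper, we determine how much information such derivatives carry for an arbitrary closed convex set $K\subset\mathbb R^n$.

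The projection $\Pi_K$ is always directionally differentiable at points of $K$ [8], but it need not be so elsewhere [9,10]. Directional differentiability off $K$ does hold when $K$ is second-order regular [11]. More generally, it holds under parabolic derivability and parabolic regularity [3,12], and it is automatic for definable sets; see, e.g., [13]. For higher orders, two facts suggest that leaving $K$ costs exactly one derivative. A boundary of class $C^{k+1}$ gives a projection of class $C^k$ off $K$ [14]. For a cone, the identity $\Pi_K(t\zeta(t))=t\,\Pi_K(\zeta(t))$ shows that expansions of order $k+1$ at the apex are equivalent to expansions of order $k$ everywhere.

We show that this rule is correct at order two and false at every higher order. Order two at $x\in K$ implies parabolic regularity at $x$, and hence order one at each point that projects onto $x$ (Theorem 3.1). Beyond that, we obtain a lower bound. If the order at $x$ is at least $mq+2$, then a remainder $o(t^m)$ along a polynomial curve from such a point is either $O(t^{m+1})$ or at least $c\,t^{m+1/q}$ (Theorem 4.1). Semialgebraic sets in $\mathbb R^3$ show that this is sharp for all $m$ and $q$. Another set in $\mathbb R^3$ has infinite order at all of its points and order one at an exterior point (Theorem 4.2). In an o-minimal structure, infinite order always propagates off the set exactly when the structure is polynomially bounded (Theorem 4.3).

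Finally, we compare the two properties of circular cones that are used in [6, Sect. 4]: second-order regularity and parabolic differentiability of the projection. The latter implies the former when $n\le3$, while neither implies the other when $n=4$ (Sect. 5). To our knowledge, the earlier work derives differentiability of $\Pi_K$ from geometric hypotheses, and the implications studied here have not been considered.

## 2 Preliminaries

Throughout, $K\subset\mathbb R^n$ is nonempty, closed and convex. Its tangent and normal cones at $x$ are $T_K(x)$ and $N_K(x)$, and $\sigma(\cdot,S)$ is the support function of a set $S$. The points that project onto $x\in K$ are the points $x+v$ with $v\in N_K(x)$. The map $\Pi_K$ is nonexpansive, and by [8]
$$\Pi_K'(x;d)=\Pi_{T_K(x)}(d),\qquad x\in K. \tag{1}$$
Asymptotic notation refers to $t\downarrow0$ unless stated otherwise, and $f\asymp g$ means $f=O(g)$ and $g=O(f)$.

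**Definition 2.1** A curve has an *expansion of order $k$* if it equals a polynomial plus $o(t^k)$. We denote by $\operatorname{ord}_K(z)\in\{0,1,\dots,\infty\}$ the supremum of all $k$ such that $\Pi_K(\zeta(t))$ has an expansion of order $k$ for every polynomial curve $\zeta$ with $\zeta(0)=z$.

Since $\Pi_K$ is Lipschitz, one may equivalently test all curves from $z$ that have an expansion of order $k$. Thus $\operatorname{ord}_K(z)\ge1$ means directional differentiability at $z$. Likewise, $\operatorname{ord}_K(z)\ge2$ is the parabolic second-order directional differentiability in the Hadamard sense of [6], namely
$$\Pi_K\left(z+td+\tfrac12t^2w+o(t^2)\right)=\Pi_K(z)+t\,\Pi_K'(z;d)+\tfrac12t^2\,\Pi_K''(z;d,w)+o(t^2).$$

For $x\in K$ and $d\in T_K(x)$, the inner second-order tangent set $T^{i,2}_K(x,d)$ consists of all $w$ with $\operatorname{dist}(x+td+\frac12t^2w,K)=o(t^2)$. It is closed and convex. The outer set $T^2_K(x,d)$ is defined by requiring the same along some sequence $t_j\downarrow0$. Following [2, Sect. 3.3.3], $K$ is *second-order regular* at $x$ in the direction $d$ if these two sets coincide and
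$$x+t_jd+\tfrac12t_j^2w_j\in K,\quad t_j\downarrow0,\quad t_jw_j\to0\quad\Longrightarrow\quad\operatorname{dist}\left(w_j,T^2_K(x,d)\right)\to0. \tag{2}$$
It is second-order regular at $x$ if this holds for every $d\in T_K(x)$.

Our main examples are epigraphs. Let $K=\operatorname{epi}\varphi$ with $\varphi$ finite and convex, and let $(u,r)\notin K$. Then $\Pi_K(u,r)=(U,\varphi(U))$, where $U$ is characterized by
$$u-U=\tau\xi,\qquad \xi\in\partial\varphi(U),\qquad \tau=\varphi(U)-r>0. \tag{3}$$
If $0$ minimizes $\varphi$, then $\langle\xi,U\rangle\ge0$, and so $\|U\|\le\|u\|$.

We also use three facts on o-minimal expansions of the real field [15,16]. A bounded definable function on $(0,1)$ has a limit at $0$. In a polynomially bounded structure, such as that of semialgebraic sets, a definable function on $(0,1)$ either vanishes near $0$ or is asymptotic to $ct^\alpha$ for some $c\ne0$ and $\alpha\in\mathbb R$. A structure that is not polynomially bounded defines the exponential function.

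## 3 Second-Order Directional Derivative

In [6, Lemma 4.1], the derivative $\Pi_K''$ is evaluated in tangent directions. Part (a) below is the same argument for a general set. The new observation is part (b): in the nontangent direction $d+v$, the derivative yields the support function that appears in second-order optimality conditions.

**Theorem 3.1** *Let $x\in K$ satisfy $\operatorname{ord}_K(x)\ge2$. Let $v\in N_K(x)$ and $C:=T_K(x)\cap v^\perp$. Then, the following statements hold.*

*(a) For $d\in T_K(x)$, we have $T_K^{i,2}(x,d)=T^2_K(x,d)=\{w:\Pi_K''(x;d,w)=w\}\ne\emptyset$.*

*(b) For $d\in C$, the vector $\bar w:=\Pi_K''(x;d+v,0)$ maximizes $\langle v,\cdot\rangle$ over $T^2_K(x,d)$. Moreover, if $x+t_jd_j\in K$, $t_j\downarrow0$ and $d_j\to d$, then*
$$\limsup_{j\to\infty}\frac{2\langle v,d_j\rangle}{t_j}\le\langle v,\bar w\rangle=\sigma\left(v,T^2_K(x,d)\right). \tag{4}$$

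*(c) We have $\operatorname{ord}_K(x+v)\ge1$, and $\Pi_K'(x+v;h)$ is the unique minimizer over $C$ of*
$$F(d):=\|d-h\|^2-\sigma\left(v,T_K^2(x,d)\right).$$

*Proof* We may assume $x=0$.

(a) By (1), $\Pi_K'(0;d)=d$. Hence
$$\operatorname{dist}\left(td+\tfrac12t^2w,K\right)=\tfrac12t^2\left\|w-\Pi_K''(0;d,w)\right\|+o(t^2),$$
which gives both equalities. The sets contain $\Pi_K''(0;d,0)$, because $\Pi_K(td)\in K$.

(b) Since $d\in T_K(0)$ and $v\in N_K(0)$ are orthogonal, (1) gives $\Pi_K'(0;d+v)=d$. Thus
$$c(t):=\Pi_K(t(d+v))=td+\tfrac12t^2\bar w+o(t^2), \tag{5}$$
and so $\bar w\in T^2_K(0,d)$. The vector $d+v-c(t)/t=v+O(t)$ is normal to $K$ at $c(t)$. Therefore
$$\langle v+O(t_j),\,t_jd_j-c(t_j)\rangle\le0.$$
As $t_jd_j-c(t_j)=o(t_j)$, it follows that
$$t_j\langle v,d_j\rangle\le\langle v,c(t_j)\rangle+o(t_j^2)=\tfrac12t_j^2\langle v,\bar w\rangle+o(t_j^2).$$
This is the inequality in (4). For any $w\in T_K^2(0,d)$ we may take $d_j=d+\frac12t_jw+o(t_j)$, which yields $\langle v,w\rangle\le\langle v,\bar w\rangle$.

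(c) The vector $d_t:=\Pi_K(v+th)/t$ satisfies $\|d_t\|\le\|h\|$ and minimizes
$$F_t(d):=\|d-h\|^2-2\langle v,d\rangle/t$$
over $K/t$. By strong convexity,
$$F_t(d')\ge F_t(d_t)+\|d'-d_t\|^2,\qquad d'\in K/t. \tag{6}$$
From $F_t(d_t)\le F_t(0)=\|h\|^2$ and $\langle v,d_t\rangle\le0$, we get $\langle v,d_t\rangle\to0$. Hence every cluster point $d^*$ of $d_t$ lies in $C$.

Given $d\in C$, put $d'=c(t)/t$ in (6). By (5), the left side tends to $F(d)$. Applying (4) along a sequence with $d_t\to d^*$, we obtain $F(d)\ge F(d^*)+\|d-d^*\|^2$. So $d^*$ is the unique minimizer of $F$ over $C$, and $d_t\to d^*$. □

Together with (5), formula (4) says that the indicator function of $K$ is parabolically regular at $x$ for $v$ in the sense of [3,12]. The passage from (b) to (c) is the usual epi-convergence argument. The formula in (c) is the one obtained in [11] under second-order regularity.

## 4 Higher-Order Remainders

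In this section, we study what orders above two at $x$ imply at $x+v$. We need a monotonicity property that is well known in the analysis of projected gradient methods [17,18]. We include the proof because our base point need not belong to $K$.

**Lemma 4.1** *For $p,z\in\mathbb R^n$, let $R(\tau):=\|\Pi_K(p+\tau(z-p))-p\|$. If $0<\tau\le\tau'$, then*
$$R(\tau)\le R(\tau')\le\frac{\tau'}{\tau}R(\tau).$$

*Proof* Write the two projections as $p+a$ and $p+a'$. The vectors $z-p-a/\tau$ and $z-p-a'/\tau'$ are normal to $K$ at these points, so $\langle a'/\tau'-a/\tau,\,a-a'\rangle\ge0$. The Cauchy–Schwarz inequality then gives
$$\left(\|a'\|-\|a\|\right)\left(\|a'\|-\tfrac{\tau'}{\tau}\|a\|\right)\le0,$$
which is the claim. □

The following lower bound is our main result. Its proof pulls a curve that starts at $x+v$ back to $x$ at each of the rates $t,t^{1/2},\dots,t^{1/q}$. The hypothesis at $x$ attaches an integer to each rate, and Lemma 4.1 leaves almost no choice for these integers.

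**Theorem 4.1** *Let $m,q\ge1$ be integers, and let $x\in K$ satisfy $\operatorname{ord}_K(x)\ge mq+2$. Let $z$ and $p$ be polynomial curves with $p(0)=x$ such that*
$$e(t):=\|\Pi_K(z(t))-p(t)\|=o(t^m).$$
*Then, either $e(t)=O(t^{m+1})$, or there is $c>0$ such that $e(t)\ge c\,t^{m+1/q}$ for all small $t>0$.*

*Proof* Put $k:=mq+2$. For integers $i\ge1$ and $0<t<1$, define
$$x_i(t):=\Pi_K\left(p(t)+t^{1/i}(z(t)-p(t))\right),\qquad R_i(t):=\|x_i(t)-p(t)\|.$$
Lemma 4.1, applied with the parameters $t^{1/i}\le t^{1/(i+1)}\le1$, gives
$$R_i\le R_{i+1}\le t^{-\frac1{i(i+1)}}R_i,\qquad R_i\le e\le t^{-1/i}R_i. \tag{7}$$
In the variable $t^{1/i}$, the argument of $\Pi_K$ in $x_i$ is a polynomial curve starting at $x$. Hence either $R_i=o(t^{k/i})$, or
$$x_i(t)-p(t)=t^{n_i/i}(a_i+o(1))$$
for some $a_i\ne0$ and some integer $n_i\le k$. In the latter case we say that $n_i$ is defined. If $n_i$ and $n_{i+1}$ are both defined, then (7) gives $0\le\frac{n_i}{i}-\frac{n_{i+1}}{i+1}\le\frac1{i(i+1)}$, that is,
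$$(i+1)n_i-i\,n_{i+1}\in\{0,1\}. \tag{8}$$

Since $k\ge m+2$, the relation $R_1=o(t^{m+1})$ forces $R_1=O(t^{m+2})$. By (7), we therefore have
$$R_1=o(t^{m+1})\quad\Longrightarrow\quad e=O(t^{m+1}). \tag{9}$$
Note that (9) is valid for every polynomial curve $p$ with $p(0)=x$.

Assume now that $e$ is not $O(t^{m+1})$. We claim that $n_i=mi+1$ for $1\le i\le q$, and we distinguish three cases.

Case 1: $i=1$. We have $R_1\le e=o(t^m)$, while $R_1$ is not $o(t^{m+1})$ by (9). Thus $n_1=m+1$.

Case 2: $i=2\le q$. Here $k\ge2m+2$ and $R_2\ge R_1\asymp t^{m+1}$, so $n_2$ is defined. By (8), it equals $2m+1$ or $2m+2$. Suppose that $n_2=2m+2$, and put $\tilde p(t):=p(t)+t^{m+1}a_2$. Then $x_2=\tilde p+o(t^{m+1})$. The vector
$$\nu:=z-p-t^{-1/2}(x_2-p)=z-\tilde p+O(t^{m+1/2})$$
is normal to $K$ at $x_2$. Consequently,
$$x_2=\Pi_K(x_2+t\nu)=\Pi_K\left(\tilde p+t(z-\tilde p)\right)+o(t^{m+1}).$$
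So the hypothesis of (9) holds for $\tilde p$, and $\Pi_K(z)-\tilde p=O(t^{m+1})$. This gives $e=O(t^{m+1})$, a contradiction. Hence $n_2=2m+1$.

Case 3: the passage from $i$ to $i+1$, where $2\le i<q$. Suppose that $n_i=mi+1$. Then $R_{i+1}\ge R_i\asymp t^{m+1/i}$, and
$$(i+1)\left(m+\tfrac1i\right)=m(i+1)+1+\tfrac1i\le k.$$
So $n_{i+1}$ is defined. The integer in (8) is congruent to $1$ modulo $i$. As $i\ge2$, it equals $1$, which means $n_{i+1}=m(i+1)+1$.

The claim is proved, and (7) yields $e\ge R_q\asymp t^{m+1/q}$. □

In particular, let $\operatorname{ord}_K(x)\ge k\ge3$ and $v\in N_K(x)$. By Theorem 3.1(c) and Theorem 4.1 with $m=1$, for each $h$ the remainder
$$\|\Pi_K(x+v+th)-x-t\,\Pi_K'(x+v;h)\|$$
is either $O(t^2)$ or at least $c\,t^{1+1/(k-2)}$. To show that nothing better is true, we need two elementary lemmas.

**Lemma 4.2** *For nonempty closed convex sets $K,K'$ and any $z$, we have*
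$$\|\Pi_K(z)-\Pi_{K'}(z)\|^2\le\operatorname{dist}(z,K)\operatorname{dist}(\Pi_{K'}(z),K)+\operatorname{dist}(z,K')\operatorname{dist}(\Pi_K(z),K').$$

*Proof* Let $a=\Pi_K(z)$ and $a'=\Pi_{K'}(z)$. The left side equals $\langle z-a,a'-a\rangle+\langle z-a',a-a'\rangle$. Since $z-a\in N_K(a)$, the first term is at most $\langle z-a,a'-\Pi_K(a')\rangle$. The second term is treated in the same way. □

Given submanifolds $M_1,\dots,M_l$ of $\mathbb R^n$, we call a point *covered* if, for some $i$, it belongs to $M_i$ and has a neighborhood in $M_i$ that is contained in $K$.

**Lemma 4.3** *Let $M_1,\dots,M_l$ be real analytic submanifolds through $x\in K$, and let $\zeta$ be a polynomial curve with $\zeta(0)=x$. Suppose that, for every small $t>0$, either $\zeta(t)\in K$ or $\Pi_K(\zeta(t))$ is covered. Then, $\Pi_K\circ\zeta$ agrees with an analytic curve on some interval $[0,\delta)$.*

*Proof* If $a=\Pi_K(\zeta(t))$ is covered by $M_i$, then $\zeta(t)-a$ is orthogonal to $M_i$ at $a$. By the tubular neighborhood theorem, $a=\pi_i(\zeta(t))$ for small $t$, where $\pi_i$ is the analytic normal retraction onto $M_i$ near $x$. So $\Pi_K\circ\zeta$ is a continuous selection of the analytic curves $\zeta,\pi_1\circ\zeta,\dots,\pi_l\circ\zeta$. Any two of these either coincide or differ at every small $t>0$. By continuity, a single one is selected. □

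**Theorem 4.2** *Let $m\ge1$ be an integer. In each of the cases below, there are a closed convex set $K\subset\mathbb R^3$ with $\Pi_K(0,0,-1)=0$ and a polynomial curve $p$ with $p(0)=0$ that have the stated properties, where $e(t):=\|\Pi_K(t,0,-1)-p(t)\|$.*

*(a) Given an integer $q\ge1$ and a rational $\alpha\in\left(\frac1{q+1},\frac1q\right)$, the set $K$ is semialgebraic, $\operatorname{ord}_K\ge m(q+1)+1$ at every point of $K$, and $e(t)\asymp t^{m+\alpha}$.*

*(b) The set $K$ is definable in the real exponential field, $\operatorname{ord}_K=\infty$ at every point of $K$, and $e(t)\asymp t^m/\log^2t$.*

*Proof* We start from a surface with a crease along a coordinate axis. Then we shift the crease by an amount that polynomial curves from the origin cannot detect at the stated order.

Step 1: the construction. For $s\ge0$, let
$$g(s):=s^{m+\alpha/2}\ \text{ in case (a)},\qquad g(s):=\int_m^{m+1}s^a\,da=\frac{s^m(s-1)}{\log s}\ \text{ in case (b)}.$$
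The function $g$ is convex, increasing, and analytic on $(0,\infty)$. It satisfies $g(0)=g'(0)=0$ and $sg'(s)\le(m+1)g(s)$. Put $\kappa(s):=(g(s)/s^m)^2$. Then $\kappa(s)=s^\alpha$ in case (a), and $\kappa(s)\asymp1/\log^2s$ as $s\downarrow0$ in case (b).

Write $u=(s,y)\in\mathbb R^2$ and $\omega(s):=s/\sqrt{1+s^2}$. Define
$$Z_+:=\{s\ge0,\ y\ge g(s)\},\qquad Z:=Z_+\cup\{s\le0\},$$
$$E(u):=\operatorname{dist}(u,Z)^2,\qquad D(u):=\varepsilon\,\omega(s)^m\omega(y).$$
The Hessian of $\omega(s)^m\omega(y)$ is bounded, so we can fix $\varepsilon\in(0,1]$ such that $\|u\|^2-D(u)$ is convex. Asplund's function [19]
$$\|u\|^2-E(u)=\sup_{a\in Z}\left(2\langle a,u\rangle-\|a\|^2\right)$$
is convex and nonnegative. Hence
$$\varphi:=\|u\|^2-\min\{E,D\},\qquad\varphi_0:=\|u\|^2-\min\{0,D\}$$
are convex, nonnegative, and zero at the origin. Let $K:=\operatorname{epi}\varphi$ and $K_0:=\operatorname{epi}\varphi_0$. The assertions on definability and $\Pi_K(0,0,-1)=0$ are clear.

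The two functions differ only on $H:=\{s>0,\ 0<y<g(s)\}$, and $0\le\varphi_0-\varphi\le g(\|u\|)^2$. So Lemma 4.2 and the remark after (3) give
$$\|\Pi_K(\zeta)-\Pi_{K_0}(\zeta)\|\le\|\zeta\|^{1/2}g(\|u\|),\qquad\zeta=(u,r). \tag{10}$$
In the open first quadrant, $E$ is the squared distance to the convex set $Z_+$. There $\nabla E(u)=2(u-\Pi_{Z_+}(u))$ and $\partial_yE\le0<\partial_yD$.

Step 2: estimates on the set $B:=\{s>0,\ 0<y\le g(s),\ D\ge E\}$. Let $U=(S,Y)\in B$ with $S$ small. Since $Z_+$ lies above its tangent line at $(S,g(S))$, we have
$$\tfrac14(g(S)-Y)^2\le E(U)\le D(U)\le S^mY.$$
Thus either $Y\ge g(S)/2$ or $Y\ge g(S)^2/(16S^m)$. As $g(S)\le S^m$, in both cases
$$\tfrac1{16}S^m\kappa(S)\le Y\le g(S)=o(S^m). \tag{11}$$
The vector $U-\Pi_{Z_+}(U)$ has norm at most $g(S)$, and it is normal to the graph of $g$ at a point with abscissa at most $S$. So its first component lies between $0$ and $g(S)g'(S)$, and $g(S)g'(S)\le(m+1)g(S)^2/S=O(Y)$ by (11). Also $\nabla D(U)=(O(Y),O(S^m))$. Every $\xi\in\partial\varphi(U)$ is a convex combination of $2U-\nabla E(U)$ and $2U-\nabla D(U)$, and therefore
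$$\xi_1=2S+O(Y),\qquad\xi_2=O(S^m). \tag{12}$$

Step 3: the order at points of $K$ other than the origin. Interior points are trivial. Consider a boundary point $(\bar u,\varphi(\bar u))$ with $\bar u\ne0$. We check that either $\varphi$ is analytic near $\bar u$, or there is a regular analytic curve $\Gamma$ through $\bar u$ on each side of which $\varphi$ agrees with a function that is analytic near $\bar u$.

(i) If $\bar u\notin\operatorname{cl}H$, then $\varphi=\varphi_0$ nearby, and $\Gamma$, if needed, is a coordinate axis.

(ii) If $\bar u$ is on the positive $s$-axis, then $\varphi=\|u\|^2-D$ nearby.

(iii) If $\bar u$ is on the graph of $g$, then $\varphi=\|u\|^2-E$ nearby, and $\Gamma$ is this graph.

(iv) If $\bar u\in H$, then its nearest point in $Z_+$ lies on the analytic part of the graph of $g$. So $E$ is analytic near $\bar u$ by convexity and the implicit function theorem. Since $\partial_y(E-D)<0$, we may take $\Gamma=\{E=D\}$ if $E(\bar u)=D(\bar u)$, and $\varphi$ is analytic otherwise.

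Lemma 4.3, applied to the graphs of these analytic functions and the graph over $\Gamma$, shows that the order at $(\bar u,\varphi(\bar u))$ is infinite.

Step 4: the order at the origin. Take as manifolds the graphs of $\|u\|^2$ and $\|u\|^2-D$, together with the two parabolas in the first graph that lie over the coordinate axes. For the set $K_0$, every boundary point is covered. Hence $\operatorname{ord}_{K_0}(0)=\infty$. For the set $K$, every point $(U,\varphi(U))$ with $U\notin B$ is covered.

Let $\zeta(t)=(s(t),y(t),r(t))$ be a polynomial curve with $\zeta(0)=0$, and let $U(t)=(S,Y)$ consist of the first two coordinates of $\Pi_K(\zeta(t))$. By Lemma 4.3, $\Pi_K\circ\zeta$ has expansions of all orders unless $\zeta(t)\notin K$ and $U(t)\in B$ along some sequence $t\downarrow0$. Suppose that such a sequence exists. Along it, (3) holds with $\tau=O(t)$, and (12) gives
$$s=S(1+O(t)),\qquad y=Y+O(tS^m).$$
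So $s(t)\asymp t^j$ for some integer $j\ge1$. By (11), the rational function $y/s^m$ tends to zero along the sequence, and hence $y/s^m=O(t)$. It follows that $Y=O(tS^m)$ along the sequence. Then (11) gives $\kappa(S)=O(t)$, where $S\asymp t^j$.

In case (b) this is impossible, so $\operatorname{ord}_K(0)=\infty$. In case (a) it forces $j\alpha\ge1$, so $j\ge q+1$ and $\|(s(t),y(t))\|=O(t^{q+1})$. Since $(q+1)\alpha>1$, inequality (10) now yields
$$\|\Pi_K(\zeta(t))-\Pi_{K_0}(\zeta(t))\|=O\left(t^{\frac12+(q+1)(m+\frac\alpha2)}\right)=o\left(t^{m(q+1)+1}\right).$$
Thus $\operatorname{ord}_K(0)\ge m(q+1)+1$.

Step 5: the exterior point. Let $S_0(t)=t/3+O(t^3)$ be the analytic solution of
$$S_0+2S_0(1+S_0^2)=t.$$
The point $(S_0,0,S_0^2)$ is the projection of $(t,0,-1)$ onto $\operatorname{epi}\|\cdot\|^2\supset K_0$, and it belongs to $K_0$. So it equals $\Pi_{K_0}(t,0,-1)$. Write $\Pi_K(t,0,-1)=(U,\varphi(U))$ with $U=(S,Y)$. By (10), $S=t/3+o(t)$ and $Y=o(t^m)$. In (3) we have $\tau=1+\varphi(U)\to1$.

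If $D(U)<E(U)$, then (3) gives $(1+2\tau)Y=\tau\,\partial_yD(U)\asymp t^m$, which is impossible for small $t$. If $D(U)>E(U)$, then $Y>0$, and (3) gives $(1+2\tau)Y=\tau\,\partial_yE(U)\le0$, which is also impossible. Hence $D(U)=E(U)$.

As $S>0$, this equality forces $0<Y<g(S)$, so $U\in B$. It also gives $S^mY\asymp D(U)\le g(S)^2$. Together with (11), we obtain
$$Y\asymp t^m\kappa(t).$$
Moreover, $\varphi(U)=S^2+O(Y)$. So (3) and (12) yield $S+2S(1+S^2)=t+O(Y)$, whence $S-S_0=O(Y)$. Therefore
$$\left\|\Pi_K(t,0,-1)-(S_0,0,S_0^2)\right\|\asymp t^m\kappa(t).$$
Let $p$ be the Taylor polynomial of degree $m$ of $(S_0,0,S_0^2)$. Since $t=o(\kappa(t))$, we conclude that $e(t)\asymp t^m\kappa(t)$. □

Suppose that we know $\operatorname{ord}_K(x)\ge k$, where $k\ge m+2$. The best admissible choice in Theorem 4.1 is $q=\lfloor(k-2)/m\rfloor$, and then $k\le m(q+1)+1$. Letting $\alpha\uparrow1/q$ in Theorem 4.2(a), we see that the exponent
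$$m+\frac1{\lfloor(k-2)/m\rfloor}$$
cannot be lowered for any such pair $(m,k)$. For $m=1$, all the sets in Theorem 4.2 have $\operatorname{ord}_K(0,0,-1)=1$. Thus no finite order on a semialgebraic set guarantees order two off the set. For infinite order, the answer depends on the class of sets.

**Theorem 4.3** *For an o-minimal expansion of the real field, the following statements are equivalent.*

*(a) The structure is polynomially bounded.*

*(b) For every definable closed convex set $K$ and every $x\in K$ with $\operatorname{ord}_K(x)=\infty$, we have $\operatorname{ord}_K(x+v)=\infty$ for all $v\in N_K(x)$.*

*In particular, (b) holds for semialgebraic sets.*

*Proof* "$\Rightarrow$" Let $z$ be a polynomial curve with $z(0)=x+v$. By Theorem 3.1, $\Pi_K\circ z$ has an expansion of order one. Suppose that it has an expansion $p$ of order $m\ge1$. The definable function $e=\|\Pi_K(z)-p\|$ is $o(t^m)$, and hence $O(t^{m+\delta})$ for some $\delta>0$. Theorem 4.1 with $q>1/\delta$ gives $e=O(t^{m+1})$. The definable curve $(\Pi_K(z)-p)/t^{m+1}$ is then bounded, so it converges. This gives an expansion of order $m+1$, and induction proves (b).

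"$\Leftarrow$" If (a) fails, the structure defines the exponential function, and hence the set in Theorem 4.2(b). This set violates (b). □

## 5 Second-Order Regularity

Circular cones are second-order regular [20], and their projections have order at least two [6]. In this section, we determine how these properties are related in general. Condition (2) asks for (4) to hold uniformly in $v$, and uniformity is automatic on a polyhedral cone.

**Theorem 5.1** *Let $x\in K$ satisfy $\operatorname{ord}_K(x)\ge2$, and let $d\in T_K(x)$. If $N_K(x)\cap d^\perp$ is polyhedral, then $K$ is second-order regular at $x$ in the direction $d$. In particular, if $n\le3$, then $K$ is second-order regular at $x$.*

*Proof* Put $N:=N_K(x)\cap d^\perp$ and $\sigma:=\sigma(\cdot,T^2_K(x,d))$. By Theorem 3.1, the inner and outer second-order tangent sets coincide, and $\sigma$ is finite on $N$. The set $T_K^2(x,d)$ is stable under addition of vectors from $T_{T_K(x)}(d)$ [2, Proposition 3.34]. The polar of this cone is $N$, so $\sigma=+\infty$ off $N$. Therefore
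$$\operatorname{dist}\left(w,T_K^2(x,d)\right)=\sup\{\langle v,w\rangle-\sigma(v):v\in N,\ \|v\|\le1\}.$$
A lower semicontinuous convex function that is finite on a polytope is continuous on it [21, Theorem 10.2]. Given $\delta>0$, we can thus triangulate $N\cap[-1,1]^n$ so that $\sigma$ varies by at most $\delta$ on each simplex.

Let $w_j$ be as in (2). By (4), for large $j$ we have $\langle v,w_j\rangle\le\sigma(v)+\delta$ at each of the finitely many vertices $v$. By linearity, $\langle v,w_j\rangle\le\sigma(v)+2\delta$ on every simplex. This proves (2).

If $n\le3$ and $d\ne0$, then $N$ has dimension at most two, so it is polyhedral. If $d=0$, then $w_j\in T_K(x)=T_K^2(x,0)$, and (2) is trivial. □

The bound on the dimension is sharp, even under a much stronger hypothesis.

**Theorem 5.2** *There is a closed convex set $K\subset\mathbb R^4$ with $0\in K$ such that $\operatorname{ord}_K(z)=\infty$ for every $z\in\mathbb R^4$, but $K$ is not second-order regular at $0$.*

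*Proof* Step 1: the construction. Write $u=(s,y)\in\mathbb R\times\mathbb R^2$, and put $\varphi_0(u):=\|u\|^2+\|y\|$. Choose a $C^\infty$ function $\beta\ge0$ on $\mathbb R^3$ with $\|\nabla^2\beta\|\le1$. We require that it be supported in the ball of radius $\frac12$ about $(1,0,0)$, and equal to a constant $\beta_0>0$ on the concentric ball of radius $\frac14$. For $\mu$ in the closed unit disc of $\mathbb R^2$, let
$$a(\mu):=|\mu_2|^\pi,\qquad f_\mu(u):=\|u\|^2+\langle\mu,y\rangle-a(\mu)^2\beta\left(u/a(\mu)\right),$$
where the last term is omitted if $a(\mu)=0$. That term is supported in $\{\frac12a(\mu)\le\|u\|\le\frac32a(\mu)\}$. We have $I\preceq\nabla^2f_\mu\preceq3I$ and $\|\nabla f_\mu(u)\|\le1+3\|u\|$. The convex function $\varphi_1:=\sup_\mu f_\mu$ satisfies $0\le\varphi_0-\varphi_1=O(\|u\|^2)$.

Next we smooth $\varphi_1$ away from the origin. Let $\chi$ be a $C^\infty$ probability density supported in the unit ball. Put $\ell(u):=\eta\exp(-\|u\|^2-\|u\|^{-2})$ with $\ell(0):=0$, and define
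$$\varphi(u):=\int\varphi_1(u+\ell(u)b)\,\chi(b)\,db.$$
For $\|b\|\le1$ and small $\eta>0$, the Hessian of $u\mapsto f_\mu(u+\ell(u)b)$ is bounded below by
$$\left[(1-\|\nabla\ell\|)^2-(1+3\|u\|+3\ell)\|\nabla^2\ell\|\right]I.$$
We fix $\eta$ so small that this is nonnegative for all $u$. Taking the supremum over $\mu$ and integrating, we see that $\varphi$ is convex. The substitution $u'=u+\ell(u)b$ shows that $\varphi$ is $C^\infty$ on $\mathbb R^3\setminus\{0\}$. Moreover, $\varphi-\varphi_1=O(\|u\|^k)$ as $u\to0$, for every $k$.

Let $K_0,K_1,K$ be the epigraphs of $\varphi_0,\varphi_1,\varphi$. These functions vanish at $0$ and differ by $O(\|u\|^2)$. So the three sets have the same normal cone $N$ at the origin.

Step 2: the projection onto $K_0$. Consider
$$K':=\{(s,\rho,r)\in\mathbb R^3:r\ge s^2+\rho^2+|\rho|\}.$$
Its boundary is covered by two paraboloids and their common parabola. By Lemma 4.3, $\operatorname{ord}_{K'}=\infty$ on $K'$, and by Theorem 4.3 the same holds on all of $\mathbb R^3$.

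Let $\zeta=(s,y,r)$ be a polynomial curve. For small $t\ge0$ we can write $y=\rho\,\hat y$, with $\rho$ and the unit vector $\hat y$ analytic in $t$. By symmetry, $\Pi_{K_0}(\zeta)=(S,\rho'\hat y,r')$, where $(S,\rho',r')=\Pi_{K'}(s,\rho,r)$. Hence $\Pi_{K_0}\circ\zeta$ has expansions of all orders.

Step 3: the order of $\Pi_K$ on $N$. Let $\zeta=(s,y,r)$ be a polynomial curve with $\zeta(0)\in N$. We claim that $\Pi_{K_1}(\zeta(t))=\Pi_{K_0}(\zeta(t))$ for small $t>0$. This is clear if $\zeta(t)\in K_0\subset K_1$ for all small $t>0$. Otherwise, since $K_0$ is semialgebraic, $\zeta(t)\notin K_0$ for all small $t>0$. Then (3) for $K_0$, with $U=(S,Y)$, reads
$$(s,y)-U=\tau\left(2U+(0,\mu)\right),\qquad\|\mu\|\le1,\qquad\langle\mu,Y\rangle=\|Y\|.$$
The functions $U$, $\tau$ and $\tau\mu=y-(1+2\tau)Y$ are semialgebraic and have expansions of all orders. So each of $\|U\|$ and $|\mu_2|$ either vanishes for small $t$ or is comparable to an integer power of $t$. For $\|U\|$ this power is positive, because $U(0)=0$.

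Since $\pi$ is irrational, either $a(\mu)=0$ for small $t$, or $\|U\|/a(\mu)$ tends to $0$ or $\infty$. In each case, the last term of $f_\mu$ vanishes near $U$ for small $t$. Thus $f_\mu(U)=\varphi_0(U)$ and $\nabla f_\mu(U)=2U+(0,\mu)$. From $f_\mu\le\varphi_1\le\varphi_0$, we obtain
$$\varphi_1(U)=\varphi_0(U),\qquad 2U+(0,\mu)\in\partial\varphi_1(U).$$
So $\zeta-(U,\varphi_0(U))$ is normal to $K_1$ at $(U,\varphi_0(U))$, which proves the claim.

Both $\Pi_K(\zeta(t))$ and $\Pi_{K_1}(\zeta(t))$ are $O(t)$. By Lemma 4.2 and the claim,
$$\Pi_K(\zeta(t))-\Pi_{K_0}(\zeta(t))=O(t^k)\quad\text{for every }k. \tag{13}$$
Hence $\operatorname{ord}_K=\infty$ on $N$.

Step 4: the order at other points. Interior points of $K$ are trivial. If $z\notin N\cup\operatorname{int}K$, the boundary of $K$ is $C^\infty$ near $\Pi_K(z)$. Then the signed distance $\Delta$ to the boundary is $C^\infty$ near $z$, by the implicit function theorem and convexity (cf. [14]). There we have $\Pi_K=\mathrm{id}-\max\{\Delta,0\}\nabla\Delta$. Along a polynomial curve, $\Delta$ either has constant sign for small $t>0$ or vanishes to infinite order. In both cases the projection has expansions of all orders.

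Step 5: failure of (2). Let $d:=(1,0,0,0)$. By (13) and Theorem 3.1(a),
$$T^2_K(0,d)=T^2_{K_0}(0,d)=\{(s,y,r):r\ge2+\|y\|\}.$$
For $\lambda\downarrow0$, put
$$t:=\lambda^\pi,\qquad\rho:=t^2/\lambda^2=o(t),\qquad\hat y:=\left(\sqrt{1-\lambda^2},\lambda\right),\qquad u:=(t,\rho\hat y).$$
If $|\mu_2-\lambda|\le\lambda/20$, then $|t/a(\mu)-1|<\frac15$. So $\beta(u/a(\mu))=\beta_0$ for small $\lambda$, and $f_\mu(u)\le\varphi_0(u)-\beta_0t^2/2$. For all other $\mu$, we have
$$\langle\mu,\hat y\rangle\le1-\tfrac12\|\mu-\hat y\|^2\le1-\lambda^2/800,$$
and so $f_\mu(u)\le\varphi_0(u)-t^2/800$. With $c:=\min\{\beta_0/2,1/800\}$, it follows that
$$\varphi(u)\le\rho+(1-c)t^2+o(t^2).$$
Write the point $(u,\varphi(u))\in K$ as $td+\frac12t^2w_t$, where $w_t=2t^{-2}(0,\rho\hat y,\varphi(u))$. Since $\varphi(u)=\rho+O(t^2)$, we have $tw_t\to0$. However, $w_t$ violates the inequality $r\ge2+\|y\|$ by at least $2c+o(1)$. Hence (2) fails. □

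Conversely, second-order regularity does not imply order two. The following example shows that the differentiability proved in [6] for one circular cone can already fail with two circular cone constraints.

*Example 5.1* Let
$$K:=\{x\in\mathbb R^4:x_1,x_2\ge0,\ x_1x_2\ge x_3^2,\ x_3\ge x_4^2\}.$$
Equivalently, $(x_1+x_2,\,x_1-x_2,\,2x_3)$ and $(x_3+1,\,x_3-1,\,2x_4)$ lie in the circular cone of angle $45^\circ$. The point $(2,2,1,0)$ is strictly feasible. Second-order regularity is preserved by products and by affine preimages under Slater's condition [2, Sect. 3.3.3], so $K$ is second-order regular.

Take $d=(0,0,0,1)\in T_K(0)$ and $v=(0,-1,0,0)\in N_K(0)$. Every $w\in T_K^2(0,d)$ satisfies $w_2\ge0$ and $w_1w_2\ge w_3^2\ge4$, so $w_2>0$. On the other hand, $(4/\delta,\delta,2,0)\in T_K^2(0,d)$ for all $\delta>0$. Thus $\sigma(v,T_K^2(0,d))=0$, and this supremum is not attained. By (1) and Theorem 3.1(b), $\operatorname{ord}_K(0)=1$.

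## 6 Conclusions

We examined what parabolic derivatives of the projection at a point $x$ of a closed convex set in $\mathbb R^n$ determine. Order two at $x$ gives the second-order tangent sets, their support functions, parabolic regularity, and the directional derivative at every point that projects onto $x$. It gives second-order regularity in dimension at most three, but not in dimension four. No higher order at $x$ guarantees a second derivative at those points for general convex sets. Higher orders instead force a gap in the size of the remainders, and we found the optimal exponent of this gap. In a polynomially bounded o-minimal structure, these gaps together carry infinite order off the set.

Two questions remain open here. We do not know whether a remainder comparable to $t^{m+1/q}$ can occur in Theorem 4.1 when $q\ge2$. We also do not know whether a set with the properties in Theorem 5.2 can be semialgebraic.

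## References

1. Ben-Tal, A., Zowe, J.: Necessary and sufficient optimality conditions for a class of nonsmooth minimization problems. Math. Program. **24**, 70–91 (1982)
2. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
3. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
4. Zhang, L.W., Zhang, N., Xiao, X.T.: On the second-order directional derivatives of singular values of matrices and symmetric matrix-valued functions. Set-Valued Var. Anal. **21**, 557–586 (2013)
5. Khatana, B., Panda, G.: Second-order optimality conditions for bilevel optimization problems using parabolic directional derivatives. Preprint, Optimization Online (2026)
6. Zhou, J.C., Tang, J.Y., Chen, J.-S.: Parabolic second-order directional differentiability in the Hadamard sense of the vector-valued functions associated with circular cones. J. Optim. Theory Appl. **172**, 802–823 (2017)
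7. Chen, J.-S., Ye, J.J., Zhang, J., Zhou, J.C.: Exact formula for the second-order tangent set of the second-order cone complementarity set. SIAM J. Optim. **29**, 2986–3011 (2019)
8. Zarantonello, E.H.: Projections on convex sets in Hilbert space and spectral theory. In: Contributions to Nonlinear Functional Analysis, pp. 237–424. Academic Press, New York (1971)
9. Kruskal, J.B.: Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping. Proc. Am. Math. Soc. **23**, 697–703 (1969)
10. Shapiro, A.: Directionally nondifferentiable metric projection. J. Optim. Theory Appl. **81**, 203–204 (1994)
11. Bonnans, J.F., Cominetti, R., Shapiro, A.: Sensitivity analysis of optimization problems under second order regular constraints. Math. Oper. Res. **23**, 806–831 (1998)
12. Mohammadi, A., Mordukhovich, B.S., Sarabi, M.E.: Parabolic regularity in geometric variational analysis. Trans. Am. Math. Soc. **374**, 1711–1763 (2021)
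13. Ouyang, W., Milzarek, A.: From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials. arXiv:2611.17164 (2026)
14. Holmes, R.B.: Smoothness of certain metric projections on Hilbert space. Trans. Am. Math. Soc. **184**, 87–100 (1973)
15. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
16. Miller, C.: Exponentiation is hard to avoid. Proc. Am. Math. Soc. **122**, 257–259 (1994)
17. Gafni, E.M., Bertsekas, D.P.: Two-metric projection methods for constrained optimization. SIAM J. Control Optim. **22**, 936–964 (1984)
18. Calamai, P.H., Moré, J.J.: Projected gradient methods for linearly constrained problems. Math. Program. **39**, 93–116 (1987)
19. Asplund, E.: Čebyšev sets in Hilbert space. Trans. Am. Math. Soc. **144**, 235–240 (1969)
20. Zhou, J.C., Chen, J.-S.: Properties of circular cone and spectral factorization associated with circular cone. J. Nonlinear Convex Anal. **14**, 807–816 (2013)
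21. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
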